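\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mt}{M_{\tilde Q}}

\title{A Short Convergence Proof for\\ Actor-Accelerated Policy Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-accelerated Policy Dual Averaging (AA-PDA) chooses actions with a learned actor that approximately minimizes a regularized sum of estimated advantages. Gao, Ju, Lan, and Tong proved that, for convex estimates, its weighted average optimality gap converges up to the evaluation bias. We give a shorter proof of this theorem. After each estimate is shifted to vanish at the actor's action, one completion of a square bounds how far the minimum of the cumulative objective can fall in an iteration. Evaluating the final objective at the optimal action then finishes the proof. The argument is self-contained and recovers all three bounds of the theorem with one actor-error term removed. The resulting general bound is attained in an example. We also derive the companion theorem for non-convex estimates in a few lines and show that it holds at every iteration.
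\end{abstract}

\section{Introduction}
Policy Dual Averaging (PDA) adapts the dual averaging method of \citet{nesterov} to reinforcement learning in general state and action spaces \citep{julan}. Each action of a PDA policy is the solution of an optimization problem. To avoid solving these problems one at a time, \citet{gao} introduced AA-PDA, in which an actor network supplies approximate solutions. Their main result, Theorem~1 of that paper, bounds the optimality gap from every initial state when both the actor and the advantage estimates are inexact.

Their proof, the only one we know for this theorem, follows the cumulative objective along the actor's iterates. It telescopes an inexact optimality inequality, which charges the actor's error once per iteration. The result concerns the $t$-th advantage estimate at the $(t+1)$-st actor, so it must then be moved back to the $t$-th actor. This requires carrying a sum of divergences between exact and approximate iterates, and it charges the actor's error a second time.

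We follow the \emph{minimum value} of a shifted objective, which makes these steps unnecessary. This paper contributes the following. \textbf{1) Shorter Proof:} The main theorem reduces to the one-line estimate~\eqref{eq:step}. Its proof uses no inexact optimality lemma, no look-ahead inequality, and no bound on the distance between successive iterates. \textbf{2) Sharper Bound:} The additive ``optimality gap'' terms of the original bound disappear, and the remaining inequality can hold with equality. \textbf{3) Non-Convex Case:} Theorem~2 of \citet{gao} holds at every iteration, by an argument that does not compare value functions.

\section{Related Work}

\textbf{Policy Dual Averaging.} \citet{julan} analyze PDA with function approximation and exact action solves, and \citet{gao} add the actor error. \citet{peng} study a replay-based variant with a closed-form policy and prove a different guarantee for finite action spaces. Proving an online-learning inequality at each state and averaging it along the optimal policy is an established technique \citep{evendar,jonckheere}, and we use it as \citet{gao} do.

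\textbf{Dual Averaging and Follow-the-Regularized-Leader.} At a fixed state, PDA is an instance of Follow-the-Regularized-Leader (FTRL). The use of the optimal value of the cumulative model as a potential comes from this literature \citep{nesterov,diakonikolas}. For exact updates, our recursion is the one underlying the Strong FTRL Lemma of \citet{mcmahan}; see also \citet[Chapter~7]{orabona}.

The closest treatments of inexact updates are \citet[Section~8]{saha} and \citet[Appendix~H]{schlisselberg}. We share their idea of controlling an approximate iterate by its distance to the exact minimizer. That route has three parts: a look-ahead (``be the leader'') inequality, a stability estimate for successive minimizers, and a transfer to the approximate iterates. In our proof the single estimate~\eqref{eq:step} does the work of all three. It also leads directly to the constant $1/2$ and the final divergence term that the theorem of \citet{gao} requires.

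\section{Preliminaries}

Consider a Markov decision process with state space $\mathbb{S}$, closed convex action set $\A\subseteq\mathbb{R}^{n_u}$, transition kernel $\mathbb{P}$, cost $c$, and discount factor $\gamma\in[0,1)$. For a policy $\pi:\mathbb{S}\to\A$, let $V^\pi(s)$ be its expected discounted cost from $s$. Its advantage function is
\[
\psi^\pi(s,a):=c(s,a)+\gamma\int V^\pi(s')\,\mathbb{P}(ds'\mid s,a)-V^\pi(s),
\qquad\text{so that}\quad \psi^\pi(s,\pi(s))=0.
\]
Fix an optimal policy $\pi^*$. Let $s_0=q,s_1,\dots$ be its trajectory from a state $q$, and define the probability measure $\kappa_q:=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr(s_j\in\cdot)$. The performance difference identity of \citet{kakade} states that, for every policy $\pi$,
\begin{equation}\label{eq:pd}
\int\psi^\pi(s,\pi^*(s))\,\kappa_q(ds)=-(1-\gamma)\big[V^\pi(q)-V^{\pi^*}(q)\big].
\end{equation}
Indeed, the left side is $(1-\gamma)\sum_j\gamma^j\,\E[c(s_j,\pi^*(s_j))+\gamma V^\pi(s_{j+1})-V^\pi(s_j)]$, and the $V^\pi$ terms telescope.

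Distances between actions are measured by a norm $\|\cdot\|$ and by the Bregman divergence of a $1$-strongly convex function $\omega$,
\[
D(x,a):=\omega(a)-\omega(x)-\langle\nabla\omega(x),a-x\rangle\ \ge\ \tfrac12\|a-x\|^2 .
\]
We keep the conventions implicit in \citet{gao}: policies are measurable, expectations and discounted sums converge absolutely, and $\omega$ is differentiable at every point used as a first argument of $D$.

\section{Actor-Accelerated Policy Dual Averaging}

The method of \citet{gao} takes deterministic weights $\beta_t\ge0$, step sizes $\lambda_t\ge0$, and an initial policy $\hat\pi_0=\pi_0$. Iteration $t=0,1,\dots$ uses samples $\xi_t$ to build an estimate $\tilde\psi_t$ of $\psi^{\hat\pi_t}$, and defines
\[
\tilde\Psi_t(s,a):=\sum_{j=0}^{t}\beta_j\tilde\psi_j(s,a)+\lambda_tD(\pi_0(s),a),
\qquad
\pi_{t+1}(s):=\arg\min_{a\in\A}\tilde\Psi_t(s,a).
\]
The next actor $\hat\pi_{t+1}$ approximates $\pi_{t+1}$ and is determined by the history $F_t:=\sigma(\xi_0,\dots,\xi_t)$. Only the actors are executed and evaluated.

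We write $\E$ for expectation over the samples, and $\E_q$ for expectation over the samples and an independent state $s\sim\kappa_q$. We also set $\mathcal D_q(\pi,\pi'):=\int D(\pi(s),\pi'(s))\,\kappa_q(ds)$.

\section{Convergence and Error Analysis}

Denote the bias of the $t$-th estimate by
\[
\delta^{det}_t(s,a):=\E[\tilde\psi_t(s,a)\mid F_{t-1}]-\psi^{\hat\pi_t}(s,a).
\]
The hypotheses are those used by \citet{gao}. They are imposed for all $t\ge0$ and $s\in\mathbb{S}$.

\begin{assumption}[Regularity]\label{as:1}
There are constants $\Mt,M_Q,\varsigma\ge0$ and $\tilde\mu_d\in\mathbb{R}$ with the following properties.
\begin{enumerate}
\item \textbf{Lipschitz continuity}: $\tilde\psi_t(s,\cdot)$ is $\Mt$-Lipschitz, and $\psi^{\hat\pi_t}(s,\cdot)$ is $M_Q$-Lipschitz.
\item \textbf{Curvature}: $\tilde\psi_t(s,\cdot)-\tilde\mu_d\,\omega$ is convex.
\item \textbf{Bias}: $\E\big[|\delta_t^{det}(s,\hat\pi_t(s))|+|\delta_t^{det}(s,\pi^*(s))|\big]\le\varsigma$.
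\end{enumerate}
\end{assumption}

\begin{assumption}[Optimality Gap]\label{as:2}
The actor satisfies $\tilde\Psi_t(s,\hat\pi_{t+1}(s))-\min_{a\in\A}\tilde\Psi_t(s,a)\le\epsilon_{opt,t}(s)\le\epsilon$.
\end{assumption}

With the conventions $\lambda_{-1}:=\lambda_0$ and $\epsilon_{opt,-1}:=0$, define for $t\ge0$
\[
\bar\beta_t:=\sum_{j=0}^{t-1}\beta_j,\qquad
\tilde\mu_{t-1}:=\tilde\mu_d\bar\beta_t+\lambda_{t-1},\qquad
r_t(s):=\sqrt{\frac{2\epsilon_{opt,t-1}(s)}{\tilde\mu_{t-1}}}.
\]

\paragraph{Discussion on Assumptions.}
\citet{gao} print the curvature condition with $\frac12\|\cdot\|^2$ in place of $\omega$, and then apply it as strong convexity relative to $D$. We state it in the form in which it is applied, which is also the form used by \citet{julan}. The two conditions are identical when $\tilde\mu_d=0$ or $\omega=\frac12\|\cdot\|^2$. In general the relative reading is needed, since the original theorem is false under the other one (Appendix~\ref{app:curv}). Curvature enters our proofs only through inequality~\eqref{eq:growth}, which is also the starting point of the original proof, so no case covered there is lost.

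\subsection{Convergence when \texorpdfstring{$\tilde\mu_d\ge0$}{mu-d >= 0}}

In the convex case, the quantity to be bounded is the weighted average optimality gap
\[
\Delta_k(q):=\frac{1-\gamma}{\bar\beta_k}\sum_{t=0}^{k-1}\beta_t\,\E\big[V^{\hat\pi_t}(q)-V^{\pi^*}(q)\big].
\]

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\tilde\mu_d\ge0$, and let $0<\lambda_0\le\lambda_1\le\cdots$. Put
\[
e_t(s):=\frac{\Mt^2\beta_t^2}{2\tilde\mu_{t-1}}+\Mt\beta_tr_t(s).
\]
Then for every $q\in\mathbb{S}$ and every $k$ with $\bar\beta_k>0$,
\begin{equation}\label{eq:main}
\Delta_k(q)+\frac{\tilde\mu_{k-1}}{\bar\beta_k}\E[\mathcal D_q(\pi_k,\pi^*)]
\le\frac{\lambda_{k-1}}{\bar\beta_k}\mathcal D_q(\pi_0,\pi^*)+\varsigma+\frac1{\bar\beta_k}\sum_{t=0}^{k-1}\E_q[e_t(s)].
\end{equation}
For $\tilde\mu_d>0$, the schedule $\beta_t=t+1$, $\lambda_t=\tilde\mu_d$ gives
\begin{equation}\label{eq:strong}
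\Delta_k(q)+\tilde\mu_d\,\E[\mathcal D_q(\pi_k,\pi^*)]
\le\frac{2\tilde\mu_d\mathcal D_q(\pi_0,\pi^*)}{k(k+1)}+\varsigma
+\frac{4\Mt^2}{\tilde\mu_d(k+1)}+\frac{4\Mt\sqrt{2\epsilon}}{\sqrt{\tilde\mu_d}\,(k+1)}.
\end{equation}
For $\tilde\mu_d=0$, the schedule $\beta_t=t+1$, $\lambda_t=\lambda(t+1)^{3/2}$ gives
\begin{equation}\label{eq:convex}
\Delta_k(q)\le\frac{2\lambda\mathcal D_q(\pi_0,\pi^*)\sqrt k}{k+1}+\varsigma
+\frac{4\Mt^2\,k^{1/2}}{\lambda(k+1)}+\frac{4\Mt\sqrt{2\epsilon}\,k^{1/4}}{\sqrt\lambda\,(k+1)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof1}. Theorem~\ref{thm:1} implies all three bounds of \citet[Theorem~1]{gao}. Their general bound is~\eqref{eq:main} with the nonnegative quantity
\[
\frac1{\bar\beta_k}\,\E_q\Big[\epsilon_{opt,k-1}(s)+\sum_{t=0}^{k-1}\epsilon_{opt,t}(s)\Big]
\]
added on the right. Their two rates are~\eqref{eq:strong} and~\eqref{eq:convex} with $2\epsilon/k$ added, and with each factor $k^p/(k+1)$ in the last two terms of~\eqref{eq:convex} enlarged to $(k+1)^p/k$. Appendix~\ref{app:tight} gives an instance where~\eqref{eq:main} is an equality.

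\subsection{Convergence when \texorpdfstring{$\tilde\mu_d<0$}{mu-d < 0}}

In the non-convex case, the quantity to be bounded is the advantage of each actor relative to its predecessor.

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\tilde\mu_d<0$. Fix $k\ge1$, and take $\beta_t=t+1$ and $\lambda_t=k(k+1)|\tilde\mu_d|$. Then for every $s\in\mathbb{S}$ and every $t\in\{0,\dots,k-1\}$,
\begin{equation}\label{eq:nonconvex}
\big|\psi^{\hat\pi_t}(s,\hat\pi_{t+1}(s))\big|\le C+\frac{4\epsilon}{k},
\qquad\text{where}\quad C:=\frac{(M_Q+\Mt)^2}{|\tilde\mu_d|(k+1)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof2}. With $H_k:=\sum_{j=1}^k1/j$, Theorem~2 of \citet{gao} asserts that each state has some index $t$ at which
\[
-C-\frac{4\epsilon}{t+1}\le-\psi^{\hat\pi_t}(s,\hat\pi_{t+1}(s))
\le\frac{2[V^{\pi_0}(s)-V^{\pi^*}(s)]}{k+1}+\frac{3C}{1-\gamma}+\frac{8\epsilon(H_k+1)}{(1-\gamma)(k+1)}.
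\]
Both inequalities follow from~\eqref{eq:nonconvex} at every index, because $4/k\le4/(t+1)$, $4/k\le8/(k+1)$, and $V^{\pi_0}\ge V^{\pi^*}$.

\section{Limitations}
The tools used here are classical, and the simplification lies in how they are arranged. The orders of convergence in Theorem~\ref{thm:1} are unchanged, and the actor and evaluation errors must still be bounded at every state. The proof of Theorem~\ref{thm:2} never uses the bias assumption. That theorem therefore reflects the small steps forced by a large regularizer, and does not by itself certify that a policy is nearly stationary.

\section{Conclusion}
The convergence theorem for AA-PDA follows from a lower and an upper bound on one quantity, the shifted cumulative objective at the optimal action. This argument accounts for the actor's error once, which shortens the proof and sharpens the bound.

\appendix

\section{Further Discussion on Assumptions}
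Nothing in this appendix is needed for the proofs in Appendix~\ref{app:proofs}.

\subsection{The Curvature Condition}\label{app:curv}
Suppose only that $\tilde\psi_t(s,\cdot)-\frac{\tilde\mu_d}2\|\cdot\|^2$ is convex, with $\omega$ unrestricted. The following example shows that Theorem~1 of \citet{gao} would then fail. Take one state, $\gamma=0$, $\A=[0,1]$, an exact actor, and
\[
c(a)=\tfrac12a^2,\qquad \tilde\psi_t(a)=\tfrac12(1-a)^2,\qquad \omega(a)=\tfrac12a^2+a^4,\qquad \pi_0=\pi^*=0.
\]
We may take $\tilde\mu_d=\Mt=M_Q=1$ and $\epsilon=0$. The two bias terms sum to $1-\pi_t+\pi_t^2\le1$, so we may take $\varsigma=1$. With $\beta_t=t+1$ and $\lambda_t=1$, comparing $\pi_k$ with the action $1$ gives $\bar\beta_k(1-\pi_k)^2/2\le D(0,1)$, so $\pi_k\to1$. The left side of~\eqref{eq:strong} tends to $\frac12+D(1,0)=4$. The right side, which equals the original one because $\epsilon=0$, tends to $1$.

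For the Euclidean norm, only the final divergence term is affected. In that case $\Phi_t-\frac{\tilde\mu_{t-1}}2\|\cdot\|^2$ is convex, with $\Phi_t$ as in~\eqref{eq:phi}. Applying Lemma~\ref{lem:growth} with $\frac12\|\cdot\|^2$ in place of $\omega$, the same proof gives Theorem~\ref{thm:1} with $D(\pi_k(s),\pi^*(s))$ replaced by $\frac12\|\pi_k(s)-\pi^*(s)\|^2$.

The original Theorem~2 is true under either reading, since~\eqref{eq:nonconvex} needs no curvature at $t=0$. For $d:=\|\hat\pi_1(s)-\pi_0(s)\|$, Assumption~\ref{as:2} gives $\lambda_0d^2/2\le\Mt d+\epsilon$. Hence
\[
k\,|\psi^{\pi_0}(s,\hat\pi_1(s))|\le kM_Qd\le k(M_Q+\Mt)d-\tfrac12\lambda_0d^2+\epsilon\le\tfrac12kC+\epsilon .
\]

\subsection{Tightness of the Convergence Guarantees}\label{app:tight}
Fix $k$, the weights, and any deterministic actor errors. Take one state, $\gamma=0$, $\A=[0,R]$ with $R$ large, $c(a)=Ma$ with $M>0$, $\omega(a)=a^2/2$, and $\lambda_t=\lambda$. With exact evaluation we have $\Mt=M$, $\tilde\mu_d=\varsigma=0$, and $\pi^*=0$. Starting from $\pi_0=M\bar\beta_k/\lambda$, the minimizers are $\pi_t=M(\bar\beta_k-\bar\beta_t)/\lambda$ for $t\le k$. The actor $\hat\pi_t=\pi_t+r_t$ has exactly the prescribed errors. Then $\pi_k=\pi^*$ and
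\[
\bar\beta_k\Delta_k=M\sum_{t<k}\beta_t\hat\pi_t
=\frac{M^2}{2\lambda}\Big(\bar\beta_k^2+\sum_{t<k}\beta_t^2\Big)+M\sum_{t<k}\beta_tr_t
=\lambda D(\pi_0,\pi^*)+\sum_{t<k}e_t ,
\]
so~\eqref{eq:main} holds with equality.

\section{Proof of Theorems}\label{app:proofs}

\subsection{Lemmas}
We need one standard fact about minimizers \citep[cf.][Lemma~3.5]{lan}, and include its proof.

\begin{lemma}\label{lem:growth}
If $x$ minimizes $\Phi$ over $\A$ and $\Phi-\mu\omega$ is convex, then $\Phi(a)\ge\Phi(x)+\mu D(x,a)$ for all $a\in\A$.
\end{lemma}
\begin{proof}
The function $h:=\Phi-\mu D(x,\cdot)$ is convex. For $a_\tau:=x+\tau(a-x)$ with $0<\tau\le1$, this gives $0\le\Phi(a_\tau)-\Phi(x)\le\tau[h(a)-h(x)]+\mu D(x,a_\tau)$. Since $D(x,a_\tau)=o(\tau)$ as $\tau\to0$, we obtain $h(a)\ge h(x)=\Phi(x)$.
\end{proof}

Fix a state $s$ and omit it from the notation, so that $\pi_t$, $\hat\pi_t$, and $\pi^*$ denote actions. Shift each estimate so that it vanishes at the actor's action:
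\begin{equation}\label{eq:phi}
g_t(a):=\tilde\psi_t(a)-\tilde\psi_t(\hat\pi_t),\qquad
\Phi_t(a):=\sum_{j<t}\beta_jg_j(a)+\lambda_{t-1}D(\pi_0,a).
\end{equation}
For $t\ge1$, the function $\Phi_t$ differs from $\tilde\Psi_{t-1}$ by a constant. Thus $\pi_t$ minimizes $\Phi_t$, and $\hat\pi_t$ does so within $\epsilon_{opt,t-1}$. Both statements also hold for $t=0$, where $\min\Phi_0=0$. As $\Phi_t-\tilde\mu_{t-1}\omega$ is convex, Lemma~\ref{lem:growth} gives, whenever $\tilde\mu_{t-1}>0$,
\begin{equation}\label{eq:growth}
\Phi_t(a)-\min\Phi_t\ \ge\ \tilde\mu_{t-1}D(\pi_t,a)\ \ge\ \frac{\tilde\mu_{t-1}}2\|a-\pi_t\|^2\qquad\text{for all }a\in\A .
\end{equation}
Taking $a=\hat\pi_t$ shows that $\|\hat\pi_t-\pi_t\|\le r_t$.

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:proof1}
\begin{proof}
We bound $\Phi_k(\pi^*)$ from below and from above.

\emph{Lower bound.} Let $a\in\A$ and $u:=\|a-\pi_t\|$. The function $g_t$ is $\Mt$-Lipschitz and vanishes at $\hat\pi_t$, so $g_t(a)\ge-\Mt(u+r_t)$. Using $\lambda_t\ge\lambda_{t-1}$, then~\eqref{eq:growth}, and then completing the square in $u$,
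\begin{equation}\label{eq:step}
\Phi_{t+1}(a)\ \ge\ \Phi_t(a)+\beta_tg_t(a)\ \ge\ \min\Phi_t+\frac{\tilde\mu_{t-1}}2u^2-\Mt\beta_t(u+r_t)\ \ge\ \min\Phi_t-e_t .
\end{equation}
The minimum starts at $0$ and falls by at most $e_t$ in iteration $t$, so $\min\Phi_k\ge-\sum_{t<k}e_t$. By~\eqref{eq:growth}, for every state and every realization of the samples,
\begin{equation}\label{eq:lower}
\Phi_k(\pi^*)\ \ge\ \tilde\mu_{k-1}D(\pi_k,\pi^*)-\sum_{t<k}e_t .
\end{equation}

\emph{Upper bound.} The actions $\hat\pi_t$ and $\pi^*$ are determined by $F_{t-1}$, and $\psi^{\hat\pi_t}(\hat\pi_t)=0$. Therefore
\[
\E[g_t(\pi^*)\mid F_{t-1}]=\psi^{\hat\pi_t}(\pi^*)+\delta_t^{det}(\pi^*)-\delta_t^{det}(\hat\pi_t).
\]
Apply $\E_q$. By~\eqref{eq:pd}, the first term on the right becomes $-(1-\gamma)\E[V^{\hat\pi_t}(q)-V^{\pi^*}(q)]$, and the bias terms contribute at most $\varsigma$. Substituting into~\eqref{eq:phi},
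\begin{equation}\label{eq:upper}
\E_q[\Phi_k(\pi^*)]\ \le\ \lambda_{k-1}\mathcal D_q(\pi_0,\pi^*)+\bar\beta_k\big(\varsigma-\Delta_k(q)\big).
\end{equation}
Applying $\E_q$ to~\eqref{eq:lower}, comparing with~\eqref{eq:upper}, and dividing by $\bar\beta_k$ proves~\eqref{eq:main}.

\emph{The two schedules.} Here $\beta_t=t+1$ and $\bar\beta_k=k(k+1)/2$. If $\beta_t^2/\tilde\mu_{t-1}\le4B$ for all $t<k$, then $e_t\le2\Mt^2B+2\Mt\sqrt{2\epsilon B}$, and the last term of~\eqref{eq:main} is at most
\[
\frac{4\Mt^2B+4\Mt\sqrt{2\epsilon B}}{k+1}.
\]
For the first schedule, $\tilde\mu_{t-1}=\tilde\mu_d\big(1+t(t+1)/2\big)\ge\tilde\mu_d\beta_t^2/4$, so we may take $B=1/\tilde\mu_d$. Together with $\tilde\mu_{k-1}\ge\tilde\mu_d\bar\beta_k$, this gives~\eqref{eq:strong}. For the second, put $n:=\max\{t,1\}\le k$. Then $\tilde\mu_{t-1}=\lambda n^{3/2}$ and $\beta_t\le2n$, so we may take $B=\sqrt k/\lambda$. Together with $\lambda_{k-1}=\lambda k^{3/2}$, this gives~\eqref{eq:convex}.
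\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}\label{app:proof2}
\begin{proof}
We use the usual stability argument for FTRL \citep[see, e.g.,][]{saha}. All of $\tilde\mu_{-1},\dots,\tilde\mu_{k-1}$ are at least $m:=|\tilde\mu_d|k(k+1)/2$, and $\Phi_{t+1}=\Phi_t+\beta_tg_t$ because $\lambda_t$ is constant. Adding~\eqref{eq:growth} for $\Phi_t$ at $\pi_{t+1}$ and for $\Phi_{t+1}$ at $\pi_t$ gives
\[
m\|\pi_{t+1}-\pi_t\|^2\le\beta_t[g_t(\pi_t)-g_t(\pi_{t+1})]\le k\Mt\|\pi_{t+1}-\pi_t\|.
\]
Since $r_t,r_{t+1}\le\sqrt{2\epsilon/m}$, it follows that $\|\hat\pi_{t+1}-\hat\pi_t\|\le k\Mt/m+2\sqrt{2\epsilon/m}$. The function $\psi^{\hat\pi_t}$ is $M_Q$-Lipschitz and vanishes at $\hat\pi_t$. By the arithmetic--geometric mean inequality,
\[
|\psi^{\hat\pi_t}(\hat\pi_{t+1})|
\le\frac{kM_Q\Mt}{m}+2M_Q\sqrt{\frac{2\epsilon}{m}}
\le\frac{kM_Q\Mt}{m}+\frac{kM_Q^2}{2m}+\frac{4\epsilon}{k}
\le C+\frac{4\epsilon}{k},
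\]
where the last step uses $C=k(M_Q+\Mt)^2/(2m)$.
\end{proof}

\end{document}
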